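# Exact Conditions on the Noise Model for Convergence of Plug-and-Play Priors with MMSE Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-and-play (PnP) version of the iterative shrinkage/thresholding algorithm (ISTA) is known to converge, without any convexity of the prior, when its denoiser is the minimum mean squared error (MMSE) estimator for white Gaussian noise. The errors inside ISTA are not white Gaussian, which has prompted calls for better noise models. This letter determines which smooth additive noise models preserve the guarantee. Fix any measurement matrix $H$ of rank at least two and any step-size $0<\gamma<1/\|H\|^2$. We prove that PnP-ISTA converges for all priors and data if and only if the noise model is Gaussian with a covariance that commutes with $H^TH$. For every other model, the exact MMSE denoiser of some finitely supported prior makes the algorithm cycle. For separable priors and i.i.d. noise with density $e^{-v}$, convergence for all $H$ is instead equivalent to the inequality $(a-b)(v'(a)-v'(b))\ge -4$, which admits denoisers that are not proximal operators.

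## 1 Introduction

Many reconstruction tasks ask for a signal $x\in\mathbb R^n$ given data $y=Hx+e$, where $H\in\mathbb R^{m\times n}$ is known and $e$ is noise. PnP methods [1] combine a data-fidelity term, here $g(x)=\frac12\|y-Hx\|^2$, with a denoiser $D$ that carries the prior information. PnP-ISTA [2] performs the updates
$$z^t=x^{t-1}-\gamma\nabla g(x^{t-1}),\qquad x^t=D(z^t).\tag{1}$$
Training with the squared loss on signals drawn from $p$, corrupted by independent additive noise with density $q$, targets the MMSE denoiser
$$D(z)=\frac{\int x\,q(z-x)\,p(dx)}{\int q(z-x)\,p(dx)}.\tag{2}$$
We call $q$ the *noise model*. It is a design choice and need not be the law of $e$.

Xu et al. [3] proved that (1) converges for $\gamma\le 1/L$, where $L=\|H\|^2$, when $q$ is additive white Gaussian noise (AWGN). Their result needs no bound on the expansiveness of $D$. It rests on Gribonval's representation of (2) as a proximal operator [4], and has since been extended to rates [5] and to annealed noise levels [6]. Other guarantees constrain the denoiser through Lipschitz bounds or its architecture [7], [8].

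The experiments in [3] also show PnP-ISTA falling short of message passing. The authors attribute this to the AWGN model and suggest more accurate models of the errors, such as the correlated noise of [9]. This raises the question of *which noise models can be used without losing the convergence theorem*.

The closest result is due to Gribonval and Nikolova [10]. They showed that (2) is a proximal operator for every prior exactly when $q$ is log-concave ($n=1$) or white Gaussian ($n\ge2$). This limits the proof in [3], but it does not decide whether the algorithm converges. For colored Gaussian noise, a variational form of (2) is given in [11], and PnP recovery guarantees with a covariance adapted to the operator are given in [12].

We give necessary and sufficient conditions for convergence itself, which to our knowledge have not appeared before. They differ from the proximal conditions of [10] for both general and separable priors, and in the general case they hold for each fixed $H$.

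## 2 Theoretical Analysis

We work under three assumptions.

**Assumption 1.** *The noise density is $q=e^{-V}$, where $V\in C^2(\mathbb R^n)$ and $V(a)\to\infty$ as $\|a\|\to\infty$.*

No symmetry, log-concavity, or moments are required. Logistic, Student, and Gaussian mixture models are all included.

**Assumption 2.** *The prior $p$ has compact support, which is not contained in an affine hyperplane.*

The second condition is the non-degeneracy required in [3]. Compactness makes $D$ bounded and continuously differentiable.

**Assumption 3.** *The matrix $H$ has rank at least two, and $0<\gamma<1/L$.*

Underdetermined problems are allowed. The endpoint is excluded because for $H=I$ and $\gamma=1$ the iteration stops after one step with any denoiser.

We say that PnP-ISTA *converges* if $\|x^t-x^{t-1}\|\to0$. The iterates then approach the set of fixed points, which for AWGN are the stationary points studied in [3]. A *cycle* is a periodic sequence of iterates that is not constant.

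**Theorem 1.** *Fix $q$, $H$, and $\gamma$ satisfying Assumptions 1 and 3.*

*(a) If $q$ is Gaussian and its covariance commutes with $H^TH$, then PnP-ISTA converges for every prior satisfying Assumption 2, every $y$, and every $x^0$.*

*(b) Otherwise, for every $x^0$ and $\varepsilon>0$, there are a finitely supported prior satisfying Assumption 2 and data $y$ for which the iterates form a cycle. Moreover, there is a smooth data-fidelity term $\tilde g$ with $\sup_x\|\nabla^2\tilde g(x)-H^TH\|\le\varepsilon$ that has the same cycle, and for which the cycle attracts all nearby initial points.*

The proof is given in Appendices A.1–A.4. The criterion does not involve $\gamma$, so no step-size chosen independently of the prior can repair a non-Gaussian model.

A fixed covariance that is not a multiple of $I$ fails to commute with $H^TH$ for almost every $H$. Hence, for the Gaussian sensing matrices of [3], every fixed noise model other than white Gaussian noise falls under (b) with probability one. On the other hand, part (a) covers stationary Gaussian noise whenever $H^TH$ is circulant. It also covers the covariances $\sigma^2I+\tau^2H^TH$, which account for back-projected measurement noise.

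More models become available when the prior is separable.

**Theorem 2.** *Let $q(a)=\prod_i e^{-v(a_i)}$ satisfy Assumption 1. PnP-ISTA converges for all product priors satisfying Assumption 2, all $H\neq0$, all $0<\gamma\le1/L$, and all $y$ and $x^0$, if and only if*
$$(a-b)\big(v'(a)-v'(b)\big)\ge-4\qquad\text{for all }a,b\in\mathbb R.\tag{3}$$

The proof is given in Appendix A.5. Log-concavity, the scalar condition in [10], is (3) with $0$ in place of $-4$.

## 3 Illustrative Examples

The cycles constructed for Theorem 1 may be small. The following closed-form example shows that failure can also be large and occur from almost every initial point.

Let $n=2$, $y=0$, and $q=\mathcal N(0,\Sigma)$, where $\Sigma$ does not commute with $H^TH$. Take $\gamma$ small enough that $B=\Sigma^{-1}(I-\gamma H^TH)$ has positive definite symmetric part $S$. In the coordinate $\zeta=S^{1/2}x\in\mathbb C$, the matrix $S^{-1/2}BS^{-1/2}$ acts as multiplication by $\lambda=1+i\kappa$, with $\kappa\ne0$.

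Let the prior be the uniform law on the circle $|\zeta|=R\ge2$, reweighted by $\exp(x^T\Sigma^{-1}x/2)$. The posterior is then a von Mises law, and (1) becomes
$$\zeta^{t+1}=R\,\frac{I_1}{I_0}\big(R|\lambda\zeta^t|\big)\,\frac{\lambda\zeta^t}{|\lambda\zeta^t|},$$
where $I_0,I_1$ are modified Bessel functions. The update of $|\zeta^t|$ is increasing and bounded, with slope $R^2|\lambda|/2>1$ at zero. From every $x^0\ne0$, the modulus therefore tends to a positive limit, while the argument advances by $\arctan\kappa$ at each step. The iterates rotate forever.

For Theorem 2, consider the mixture $\frac12\mathcal N(-c,1)+\frac12\mathcal N(c,1)$, for which $v'(a)=a-c\tanh(ca)$. The left side of (3) is at least $(a-b)^2-2c|a-b|\ge-c^2$. For $1<c\le2$ this model is bimodal, and some two-point priors give non-monotone denoisers, which cannot be proximal operators. PnP-ISTA nevertheless converges. In contrast, every Student model violates (3), since $v'(a)\to0$ as $a\to\infty$ while $v'(1)>0$.

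## 4 Conclusion

We have identified the smooth additive noise models for which exact MMSE denoising guarantees convergence of PnP-ISTA. For unrestricted priors, the only permissible refinement of AWGN is Gaussian noise whose principal axes are eigenvectors of $H^TH$. For separable priors, an i.i.d. model may depart from log-concavity by exactly the amount in (3).

These statements concern guarantees that hold for all priors, and a particular prior may behave well under other models. Signal-dependent error models and fixed operators of rank one are not classified here.

## A Appendix

Let $\mathcal R$ and $\mathcal K$ be the row space and kernel of $H$, let $P$ be the orthogonal projection onto $\mathcal R$, and set
$$W=I-\gamma H^TH,\qquad F=W\nabla V.$$
One step of (1) is $T(x)=D(Wx+\gamma H^Ty)$. Differentiating (2) gives
$$\mathsf JD(z)=\operatorname{Cov}\big(a,\nabla V(a)\big),\tag{4}$$
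where the noise $a=z-x$ has its posterior law given $z$.

### A.1 Convergence Analysis

We use the energy function of symmetric iterated-map networks [13]. Suppose that $x^{t+1}=\nabla\Psi(Bx^t+b)$, where $B\succeq0$ is symmetric and $\nabla\Psi$ is bounded and continuous. Define $\Phi(u)=\Psi(B^{1/2}u+b)$, and suppose that $\Theta=\Phi+\frac12\|\cdot\|^2$ is strictly convex.

The vectors $u^t=B^{1/2}x^t$ satisfy $u^{t+1}=\nabla\Phi(u^t)$. For $E=\frac12\|\cdot\|^2-\Phi$, expansion gives
$$E(u^t)-E(u^{t+1})=\Theta(u^{t+1})-\Theta(u^t)-\nabla\Theta(u^t)^T(u^{t+1}-u^t).\tag{5}$$
The iterates are bounded, so these nonnegative terms are summable. Strict convexity and compactness imply $u^{t+1}-u^t\to0$. Uniform continuity of $\nabla\Psi$ on compact sets then gives $x^{t+1}-x^t\to0$.

For $q=\mathcal N(c,\Sigma)$, we have $D(z)=\nabla\Psi(\Sigma^{-1}(z-c))$ with the convex function
$$\Psi(\theta)=\log\int e^{\theta^Tx-x^T\Sigma^{-1}x/2}\,p(dx).$$
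If $\Sigma$ commutes with $H^TH$, then $B=\Sigma^{-1}W$ is symmetric and positive definite. This proves Theorem 1(a).

### A.2 From Eigenvalues to Cycles

Call a finitely supported probability measure $\mu=\sum_i\omega_i\delta_{a_i}$ *admissible* if its mean $\bar a$ lies in $\mathcal R$. Define
$$N(\mu)=\mathbb E_\mu\big[(a-\bar a)F(a)^T\big].$$
Every such matrix is the Jacobian of PnP-ISTA at a fixed point. Indeed, choose the prior and data by
$$p\propto\sum_i\frac{\omega_i}{q(a_i)}\,\delta_{\bar a-a_i},\qquad \gamma H^Ty=\bar a.\tag{6}$$
At $x=0$ the posterior law of the noise is $\mu$. Hence $T(0)=0$ and, by (4), $\mathsf JT(0)=N(\mu)$.

Call an eigenvalue $\lambda$ *dominant* if it is simple and all eigenvalues other than $\lambda,\bar\lambda$ have smaller modulus. A *path* of measures has finitely many atoms whose positions and weights vary continuously. The next lemma is a degree-theoretic form of the classical bifurcation of periodic orbits at roots of unity [14].

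**Lemma 1.** *The conclusion of Theorem 1(b) holds in each of the following cases.*

*(i) For some admissible $\mu$, the matrix $N(\mu)$ has a dominant real eigenvalue below $-1$.*

*(ii) Along some path $(\mu_s)_{s\in[0,1]}$ of admissible measures, $N(\mu_s)$ has a dominant eigenvalue $\lambda_s$ with $|\lambda_s|>1$ and $\operatorname{Im}\lambda_s>0$, whose argument $\theta_s$ is not constant.*

*Proof.* Consider (ii). After passing to a subpath, $\theta_0$ and $\theta_1$ are distinct irrational multiples of $\pi$. Fix an integer $k>2\pi/|\theta_1-\theta_0|$.

Replacing $\mu$ by $\tau\mu+(1-\tau)\delta_{\bar a}$ multiplies $N(\mu)$ by $\tau$. For $|\rho-1|\le\eta$, apply this to $\mu_s$ with $\tau=\rho/|\lambda_s|$, and let $T_{s,\rho}$ be the map obtained from (6). Take $\eta$ small, so that in particular $\tau<1$. There are linear coordinates $(\zeta,\xi)\in\mathbb C\times\mathbb R^{n-2}$, continuous in $s$, in which
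$$\mathsf JT_{s,\rho}(0)=\rho e^{i\theta_s}\oplus M_{s,\rho},$$
where $M_{s,\rho}$ has spectral radius below one.

Consider the domain $s\in[0,1]$, $|\rho-1|\le\eta$, $\|\xi\|\le1$. Uniformly on this domain, as $\delta\downarrow0$,
$$\delta^{-1}T_{s,\rho}^k\big(\delta(1,\xi)\big)-(1,\xi)\ \longrightarrow\ \big(\rho^ke^{ik\theta_s}-1,\ (M_{s,\rho}^k-I)\xi\big).\tag{7}$$
The limit has no zero on the boundary. Without creating boundary zeros, we can scale $M_{s,\rho}$ to zero and deform $\theta_s$ to the affine function with the same endpoints. The resulting map has at least one zero, and all its zeros are regular with the same orientation. Its Brouwer degree is therefore nonzero.

It follows that the left side of (7) has a zero for every small $\delta$, which gives a periodic point $x=\delta(1,\xi)$. This point is not fixed, since the first coordinate of $T(x)-x$ is $\delta(\rho e^{i\theta_s}-1+o(1))\ne0$. Case (i) is identical, with $\zeta\in\mathbb R$, $k=2$, no parameter $s$, and first limit component $\rho^2-1$.

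To meet Assumption 2, fix $\delta$ and add a sufficiently small mass at $n+1$ affinely independent points to all these priors. This perturbation is small in $C^1$ on compact sets, so it preserves both the degree and the inequality $T(x)\ne x$. Translating the prior by $h$ and the data by $Hh$ translates the iterates by $h$, so the cycle can be made to contain $x^0$.

Finally, let $x_1,\dots,x_l$ be the distinct points of the cycle. Let $\phi$ be a fixed smooth cutoff that equals one near zero and vanishes outside the unit ball. For $r$ below half the smallest distance between the $x_j$, set
$$\tilde g(x)=g(x)+\frac\eta\gamma\sum_j(x-x_j)^TW(x-x_j)\,\phi\Big(\frac{x-x_j}{r}\Big).$$
The Hessian changes by at most $C\eta/\gamma$, where $C$ depends only on $\phi$. This is below $\varepsilon$ if $\eta$ was chosen small.

The gradients at the $x_j$ are unchanged, and each Jacobian along the cycle is multiplied by $1-2\eta$. The Jacobian of $k$ steps thus has spectral radius at most $((1-2\eta)(1+\eta))^k+o(1)$ as $\delta$ and the added mass tend to zero. This is below one, so the cycle is attracting. ∎

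**In Appendices A.3 and A.4 we assume that neither (i) nor (ii) occurs.** We show that $q$ must then be Gaussian with a covariance commuting with $H^TH$, which proves Theorem 1(b).

### A.3 The Noise Model on the Row Space

All points in this subsection lie in $\mathcal R$, so all measures on them are admissible. Define
$$d(a,b)=(a-b)^T\big(F(a)-F(b)\big).$$

**Step 1: two and three atoms.** We begin with two-point measures, as in [10]. For the uniform law on $\{a,b\}$, the matrix $N$ has rank at most one and trace $d(a,b)/4$. Since (i) is excluded,
$$d(a,b)\ge-4.\tag{8}$$

For three points with positive weights $\omega_i$, write $d_{ij}=d(a_i,a_j)$ and define the $2\times2$ matrices
$$G_{ij}=\big(F(a_i)-F(a_3)\big)^T(a_j-a_3),\qquad C_\omega^{-1}=\operatorname{diag}(\omega_1^{-1},\omega_2^{-1})+\omega_3^{-1}\mathbf 1\mathbf 1^T.$$
Here $C_\omega$ is the covariance of the indicators of the first two atoms. The nonzero eigenvalues of $N$ are those of $C_\omega G$, and
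$$\operatorname{tr}(C_\omega G)=\sum_{i<j}\omega_i\omega_jd_{ij},\qquad \det(C_\omega G)=\omega_1\omega_2\omega_3\det G.\tag{9}$$
We will use the following fact.

$(\ast)$ *If some $d_{ij}\ne0$, then $C_\omega G$ has no nonreal eigenvalue of modulus above one.*

Indeed, the argument $\theta$ of such an eigenvalue satisfies $4\cos^2\theta=\operatorname{tr}^2/\det$. By (9), this rational function of $\omega$ is unbounded near $\omega_i=\omega_j=1/2$, so it is not constant on any open subset of the simplex. Varying the weights slightly would give (ii).

**Step 2: growth.** Let $a_0$ minimize $V$ on $\mathcal R$, so that $PF(a_0)=0$. We show that $d(a_0,x)\to\infty$ as $\|x\|\to\infty$.

Let $\xi\in\mathcal R$ be an eigenvector of $W$. For small $\tau>0$, a minimizer $b$ of $V(b)-\tau\xi^Tb$ on $\mathcal R\cap\{V\le V(a_0)+1\}$ is interior. Hence $PF(b)=\tau W\xi$. The point $a_0$ is not such a minimizer, so $\tau\xi^T(b-a_0)>V(b)-V(a_0)\ge0$. Thus $PF(b)$ is a positive multiple of $\xi$, and $d(a_0,b)>0$.

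Suppose that $\|x_j\|\to\infty$ while $d(a_0,x_j)$ stays bounded above. By (8) it is bounded. Along a subsequence, $\xi^Tx_j\to+\infty$ for some eigenvector $\xi$. Take the corresponding $b$ and consider the triangle $(a_1,a_2,a_3)=(x_j,b,a_0)$.

Then $G_{11}$ and $G_{22}$ are bounded, and $G_{21}\to+\infty$. Since
$$-4\le d_{12}=G_{11}+G_{22}-G_{12}-G_{21},$$
we obtain $G_{12}\to-\infty$, $|d_{12}|\le|G_{12}|+O(1)$, and $\det G\sim|G_{12}|G_{21}$. Choose $\omega_1=\omega_2\to0$ so that the determinant in (9) equals $2$. The trace then tends to zero, and the eigenvalues tend to $\pm i\sqrt2$. As $d_{23}>0$, this contradicts $(\ast)$.

**Step 3: equilateral triangles.** Let $a$ be any point such that $d(a,x)\to\infty$ as $\|x\|\to\infty$, and let $R=d(a,b)>6$. We find a point $c$ with $d(a,c)=d(b,c)=R$.

Since $\dim\mathcal R\ge2$, there is a half-plane in $\mathcal R$ bounded by the line through $a$ and $b$. In polar coordinates about $a$, the function $d(a,\cdot)-R$ is negative at radius zero and positive at a large radius.

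A continuous function on a rectangle that has opposite strict signs on two opposite sides has a connected set of zeros joining the other two sides. This is a standard consequence of Browder's continuation theorem [15]. Hence a connected subset of $\{c:d(a,c)=R\}$ joins the two boundary rays.

If $c=a+s(b-a)$ and $d(a,c)=R$, then $(b-a)^T(F(c)-F(a))=R/s$, and therefore
$$d(b,c)=-R(s-1)^2/s.$$
This is at most zero for $s>0$ and at least $4R$ for $s<0$. The intermediate value theorem on the connected set gives the required $c$.

**Step 4: local linearity.** For a triangle $(a_1,a_2,a_3)$ near $(a,b,c)$, define $r_i$ by $d_{ij}=r_i+r_j$. Each $r_i$ is close to $R/2$, so
$$\rho=\big(r_1^{-1}+r_2^{-1}+r_3^{-1}\big)^{-1}>1.$$
With $\omega_i=\rho/r_i$, the symmetric part of $G$ equals $\rho C_\omega^{-1}$. The eigenvalues of $C_\omega G$ are then
$$\rho\pm\tfrac i2\sqrt{\omega_1\omega_2\omega_3}\,(G_{12}-G_{21}).$$
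By $(\ast)$, $G_{12}=G_{21}$. In other words,
$$F(a_1)^T(a_2-a_3)+F(a_2)^T(a_3-a_1)+F(a_3)^T(a_1-a_2)=0\tag{10}$$
on a product of three open neighborhoods in $\mathcal R$.

Subtracting two instances of (10) that differ only in $a_2$ shows that $F(a_1)^T(a_2-a_2')$ is affine in $a_1$. The same holds for the other vertices, so $PF(x)=B_ix+c_i$ near vertex $i$.

The bilinear terms of (10) now give $B_1^T=B_2$, $B_2^T=B_3$, and $B_3^T=B_1$. The linear terms give $c_1=c_2=c_3$. Thus $PF$ equals *the same* affine map, with symmetric linear part, near $a$ and near $b$.

**Step 5: global linearity.** By Step 2, we may apply this with $a=a_0$ and every sufficiently distant $b$. We obtain a symmetric operator $B$ on $\mathcal R$ such that
$$PF(x)=B(x-a_0)\tag{11}$$
outside a bounded set, and Step 2 forces $B\succ0$.

Now $d(a,x)\to\infty$ for every $a\in\mathcal R$. Steps 3 and 4 therefore extend (11) to all of $\mathcal R$. The Hessian of $V|_{\mathcal R}$ is the constant $\Lambda=W^{-1}B$. Both $\Lambda$ and $W\Lambda$ are symmetric, so $\Lambda$ commutes with $W$ on $\mathcal R$, and $\Lambda\succ0$. This completes the proof when $\mathcal K=\{0\}$.

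### A.4 The Noise Model off the Row Space

**Step 1: $PF$ is affine on $\mathbb R^n$.** Let $U$ be an $n\times2$ matrix with columns in $\mathcal R$ and $U^TBU=I$. Put $f(a)=U^T(F(a)-F(0))$, so that $f(Uw)=w$ by (11). It suffices to show that every such $f$ is linear.

Fix $u\in\mathbb R^2$. For $C\succ0$, let $\nu_C$ be the law of $U(u+C^{1/2}\xi)$, with $\xi$ uniform on $\{\pm1\}^2$. Then $N(\nu_C)U=UC$, and we can write $N(\nu_{2I})=2UZ_u$ with $Z_uU=I$. This matrix has the semisimple double eigenvalue $2$, with spectral projection $UZ_u$. Its other eigenvalues are zero.

For any admissible $\nu$, define
$$X=\mathbb E_\nu\big[(Z_ua-u)(f(a)-u)^T\big],\qquad C_\eta=2I-\tfrac\eta2(X+X^T),$$
and let $\mu_\eta=(1-\eta)\nu_{C_\eta}+\eta\nu$. Expanding the covariance of this mixture gives
$$Z_uN(\mu_\eta)U=(1-\eta)C_\eta+\eta X+O(\eta^2)=(2-2\eta)I+\tfrac\eta2(X-X^T)+O(\eta^2).$$
To first order, a semisimple eigenvalue splits according to the perturbation compressed by its spectral projection [16, Ch. II, §5.4]. The two leading eigenvalues of $N(\mu_\eta)$ are therefore
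$$2-2\eta\pm\tfrac{i\eta}2(X_{12}-X_{21})+o(\eta).$$
If $X_{12}\ne X_{21}$, their arguments are nonzero and tend to zero, which gives (ii). Hence the function
$$\chi(a)=(Z_ua-u)\wedge(f(a)-u)$$
has mean zero under every admissible $\nu$. Here $\wedge$ denotes the determinant of two vectors in $\mathbb R^2$.

Taking $\nu$ uniform on $\{a,Pa-a\}$ shows that $\chi$ is constant on each coset of $\mathcal R$. It vanishes at $a+U(u-Z_ua)$, so it vanishes identically.

Now fix $a$, let $u$ vary, and set $c(u)=u-Z_ua$. Evaluating $\chi$ at $a+Uw$ gives
$$\big(w-c(u)\big)\wedge\big(f(a+Uw)-u\big)=0\qquad\text{for all }u,w\in\mathbb R^2.\tag{12}$$
Letting $w$ approach $c(u)$ along two independent directions yields $f(a+Uc(u))=u$. In particular, $c$ is injective.

Putting $w=c(u')$ in (12) shows that $c(u')-c(u)$ is parallel to $u'-u$. Write $c(u)-c(0)=\alpha(u)u$ for $u\neq0$. Comparing linearly independent $u$ and $u'$ shows that $\alpha$ is constant. Thus $c(u)=\alpha u+\beta$ with $\alpha\ne0$.

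Since $Z_ua=(1-\alpha)u-\beta$ for all $u$, both $1-\alpha$ and $\beta$ are linear functions of $a$. A linear function that never equals one is zero, so $\alpha=1$. Taking $u=-\beta$ gives $f(a)=-\beta$, which is linear in $a$.

Because $PF=WP\nabla V$, we conclude that
$$P\nabla V(a)=\Lambda(Pa-a_0)+\Gamma(a-Pa)$$
for a linear map $\Gamma:\mathcal K\to\mathcal R$.

**Step 2: expansion in kernel directions.** For $r\in\mathcal K$, put $\tilde r=r-\Lambda^{-1}\Gamma r$ and $V_{\mathcal K}(r)=V(a_0+\tilde r)$. By Step 1,
$$V(a_0+h+\tilde r)=\tfrac12h^T\Lambda h+V_{\mathcal K}(r),\qquad h\in\mathcal R.\tag{13}$$
In particular, $e^{-V_{\mathcal K}}$ is integrable. By polar coordinates, for almost every unit $r\in\mathcal K$, the function $v(w)=V_{\mathcal K}(wr)$ satisfies $\int_{\mathbb R}e^{-v}<\infty$. Fix such an $r$.

We have $wv'(w)>1$ at some positive and some negative $w$, since otherwise $v(w)\le\log|w|+O(1)$ on a half-line. These two points carry a mean-zero law with $\mathbb E[wv'(w)]>1$. Add small equal masses at $\pm w_0$, for an arbitrary $w_0$. The resulting random variable $w$ still satisfies
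$$\mathbb Ew=0,\qquad \lambda:=\mathbb E[wv'(w)]>1.$$

**Step 3: coupling the two subspaces.** Take $b\in\mathcal R$ with $b^TBb=1$, a function $\psi$ with $\mathbb E\psi(w)=0$, and an independent uniform sign $\xi$. Set
$$u=\eta\psi(w)+\tau\xi,\qquad a=a_0+ub+w\tilde r.$$
The law of $a$ is admissible. From (13),
$$b^TF(a)=u,\qquad \tilde r^TF(a)=v'(w)+\kappa u,\qquad\text{where }\kappa=-\gamma\,b^T\Lambda H^TH\tilde r.$$
The nonzero eigenvalues of $N$ are therefore those of
$$\begin{pmatrix}\mathbb Eu^2&\kappa\,\mathbb Eu^2+\eta\,\mathbb E[\psi v']\\ \eta\,\mathbb E[\psi w]&\lambda+\kappa\eta\,\mathbb E[\psi w]\end{pmatrix}.$$

For small $\eta$, choose $\tau=\tau(\eta)$ near $\sqrt\lambda$ so that the diagonal entries agree. Suppose that the product of the off-diagonal entries were negative for all small $\eta>0$. The eigenvalues would be nonreal and tend to $\lambda>1$, which gives (ii).

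If $\kappa\ne0$, the choice $\psi(w)=-\kappa w$ makes this product negative. Hence $\kappa=0$. It then follows that $\mathbb E[\psi w]\,\mathbb E[\psi v']\ge0$ for every centered $\psi$. This forces $v'-\mathbb Ev'$ to be a multiple of $w$ on the support of $w$. The two original points determine this affine function, and $w_0$ was arbitrary, so $v$ is quadratic.

Since $\kappa=0$ for every $b$, we have $H^TH\tilde r=0$. Thus $\tilde r\in\mathcal K$ and $\Gamma r=0$. This holds for almost every direction, so $\Gamma=0$.

The $C^2$ function $V_{\mathcal K}$ is quadratic on a dense set of lines through zero, and hence equals its second-order Taylor polynomial at zero. By (13), $V$ is quadratic, with Hessian $\Lambda\oplus\nabla^2V_{\mathcal K}$ on $\mathcal R\oplus\mathcal K$. This Hessian is positive definite by integrability, and it commutes with $H^TH$. This proves Theorem 1(b). ∎

### A.5 Separable Models

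Suppose that (3) fails at $a,b$. Take $H=I$ and $\gamma>0$ small enough that $(1-\gamma)(a-b)(v'(a)-v'(b))<-4$. In dimension one, the uniform law on $\{a,b\}$ satisfies Lemma 1(i), whose proof does not use the rank assumption. The product of $n$ copies of the resulting problem has a cycle.

Conversely, assume (3). The denoiser acts coordinatewise, and by (4) its slopes are $D_i'=\operatorname{Cov}_\mu(a,v'(a))$, where $\mu$ is the posterior law of the scalar noise. Let $\bar a$ be the mean of $\mu$, and let $A=\mathbb E_\mu(a-\bar a)_+=\mathbb E_\mu(\bar a-a)_+>0$. Then
$$\begin{aligned}
D_i'&=\frac1A\iint_{a>\bar a>b}(a-\bar a)(\bar a-b)\big(v'(a)-v'(b)\big)\,\mu(da)\mu(db)\\
&\ge-\frac1A\iint_{a>\bar a>b}(a-b)\,\mu(da)\mu(db)=-\mu(a\ne\bar a)\ge-1,
\end{aligned}$$
where we used (3) and $4(a-\bar a)(\bar a-b)\le(a-b)^2$.

Equality throughout requires $\mu$ to be uniform on two points. This cannot hold on an interval of inputs, because $D_i$ would then be constant there, equal to the midpoint of the two atoms of the prior. Hence $z\mapsto z+D_i(z)$ is strictly increasing.

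Thus $D=\nabla\Psi$, with $\Psi+\frac12\|\cdot\|^2$ strictly convex. Apply Appendix A.1 with $B=W$ and $b=\gamma H^Ty$. Up to an affine term,
$$\Theta(u)=\big(\Psi+\tfrac12\|\cdot\|^2\big)(W^{1/2}u+b)+\tfrac12u^T(I-W)u.$$
Since $0\preceq W\preceq I$, both terms are convex, and at least one is strictly convex along each line. The descent identity (5) therefore gives convergence, which proves Theorem 2. ∎
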